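# Reliable generalization by one attention head: the square-root law and its breakdown at $r^2=1/2$

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax attention step over unlabelled noisy examples can return the majority vote of the queried class. Alemanno recently found that the exponential Hopfield network on $N$ neurons generalizes for up to $\exp(c\sqrt N)$ classes. We determine how far this can be improved by passing query and keys through arbitrary maps into $\mathbb R^d$, $d\le N$, chosen before the data are drawn. The values remain the examples, whose quality $r\in(0,1)$ and odd number $M\ge3$ per class are fixed. The largest number of classes for which one head matches the majority vote up to an error $d^{-C}$, with $C$ a large constant, is $\exp(d^{\gamma+o(1)})$, where $\gamma=\max(1/2,r^2)$. Among heads whose within-class logits have bounded variance, the same exponent holds at any fixed accuracy strictly between that of one example and that of the vote. Under either criterion, no embedding improves the exponent $1/2$ when $r^2\le1/2$. Above this threshold a head of sparse inhibitory features improves it, and attains the optimal exponent.

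## 1 Introduction

The exponential Hopfield model stores exponentially many patterns [2,3], and its update is a step of softmax attention [4]. In Hebbian learning from examples [5,6] the task is different. The network receives only corrupted copies of the archetypes, and it has to combine several copies to retrieve one.

Alemanno [1] studied this task in the exponential model by a signal-to-noise analysis. Two requirements compete. The logits must separate the correct class from the $K-1$ others, or the crosstalk prevails. They must also be nearly equal within the correct class, or the softmax condenses on one example. When the logit is proportional to the overlap between query and key, the two requirements are compatible only for $\ln K=O(\sqrt N)$.

In a transformer, however, the logit is an inner product of two nonlinear embeddings. We address three questions: $(i)$ whether embeddings of the same dimension can pass the square root; $(ii)$ what the best possible exponent is; $(iii)$ how that exponent depends on the quality $r$ of the examples.

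We consider one head of dimension $d\le N$, with embeddings fixed before the data are drawn and with the examples as values. For fixed $r$ and fixed odd $M\ge3$, the answer is
$$\ln K=d^{\gamma}\ \text{ up to powers of }\ln d,\qquad \gamma:=\max\{1/2,\ r^2\}.$$
We prove this under two criteria. The first is reliable retrieval: the overlap with the archetype is within $d^{-C_0}$ of the majority-vote value, for a constant $C_0(r,M)$. This criterion needs no further assumption on the embeddings. The second follows the generalization window of [1]: the spread of the logits within a class is bounded, and the overlap exceeds that of a single example by a constant.

The exponent $r^2$ comes from a head that only penalizes rare, strong disagreements between query and key. The converse comes from a statement about matrices. If a matrix of rank $d$ is small in mean square on pairs of examples of one class, then almost every query gives a moderate entry to a fraction $\exp(-d^{\gamma+o(1)})$ of unrelated keys. Its main ingredient is a reverse hypercontractive inequality for matrix-valued functions, with the same constant as in the scalar case.

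Feature maps have been used to raise the *storage* capacity of modern Hopfield models [7,8,9], and the role of rank in nearest-neighbour retrieval is studied in [10]. Those works ask the softmax to isolate one key, whereas here it must weigh several equally. Our inhibitory features are pairs of opposite Hamming balls, the near-extremal sets for reverse hypercontractivity [11,12]; such pairs also underlie distance-sensitive hashing [13]. Finding a large rectangle in a low-rank matrix is the strategy of [14,15], and balancing by a change of basis is in the spirit of [16]. Matrix and quantum forms of hypercontractivity and its reverse appear in [17,18,19]. We are not aware of an earlier statement of Lemma 2, whose proof follows the semigroup scheme of [19,20].

## 2 Setting

We use the data model of [1], with a fresh example as the query. Throughout, $r\in(0,1)$ and an odd $M\ge3$ are fixed, $d$ is large and $N\ge d$. Constants $c,C>0$ depend only on $r$ and $M$. Asymptotic notation refers to $d\to\infty$, uniformly in $N$, in $K$ and in the head.

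**Definition 1 (Dataset).** The archetypes $\xi^1,\dots,\xi^K$ are independent and uniform in $\{\pm1\}^N$. An example of $\xi^\mu$ is obtained by flipping each entry independently with probability $(1-r)/2$. The keys are $M$ independent examples $\eta^{\mu1},\dots,\eta^{\mu M}$ of each archetype. The query $\sigma$ is one more example of $\xi^1$.

**Definition 2 (Head).** A head of dimension $d$ is a pair of maps $\psi,\varphi:\{\pm1\}^N\to\mathbb R^d$. They may depend on $N,K,M,r$, but not on the dataset. The logit is $S(\sigma,\eta):=\psi(\sigma)\cdot\varphi(\eta)$. With $S_a:=S(\sigma,\eta^{1a})$, the output is
$$\sigma^{(1)}_i=\operatorname{sign}\Big(\sum_{a=1}^Me^{S_a}\eta^{1a}_i+R_i\Big),\qquad R_i:=\sum_{\mu>1}\sum_{a=1}^Me^{S(\sigma,\eta^{\mu a})}\eta_i^{\mu a},\tag{1}$$
where $\operatorname{sign}0=0$. We call $R_i$ the crosstalk.

**Definition 3 (Observables).** The overlap is $m^{(1)}:=N^{-1}\mathbb E[\xi^1\cdot\sigma^{(1)}]$. The overlap of the majority vote $\operatorname{sign}\sum_a\eta^{1a}$ is denoted $m_M$; it satisfies $m_M>r$. The *deficit* $\delta$ and the *spread* $x\ge0$ are
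$$\delta:=m_M-m^{(1)},\qquad x^2:=\tfrac12\,\mathbb E(S_1-S_2)^2 .$$

**Definition 4 (Correlated pairs).** Under $P_\lambda$, with expectation $\mathbb E_\lambda$, the pairs $(\sigma_i,\eta_i)$ are independent over $i$, with uniform marginals and $\mathbb E_\lambda\sigma_i\eta_i=\lambda$. The noise operator is $T_\lambda g(\sigma):=\mathbb E_\lambda[g(\eta)\mid\sigma]$. We write $|\mathcal A|$ for the uniform measure of a subset $\mathcal A$ of a cube.

The normalization of the softmax does not affect the sign, so it is omitted from (1). The query forms a $P_{r^2}$ pair with each key of its class and a $P_0$ pair with every other key. The network of [1] is the head $S=\beta\,\sigma\cdot\eta$ with $d=N$. Its spread is $x=\beta\sqrt{N(1-r^2)}$, the condensation variable of [1].

We use three classical inequalities.

*Reverse hypercontractivity* [11,12]. For $|\lambda|<1$,
$$P_\lambda(\mathcal A\times\mathcal B)\ge(|\mathcal A|\,|\mathcal B|)^{1/(1-|\lambda|)}.\tag{2}$$

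*Strong data processing* [21]. If $(\zeta,\eta)\sim P_a$ and $\zeta\to\eta\to Y$ is a Markov chain, the mutual informations satisfy
$$I(\zeta;Y)\le a^2I(\eta;Y).\tag{3}$$

*Kolmogorov–Rogozin* [22]. Let $Q(Y;y)$ be the largest probability that $Y$ lies in a closed interval of length $y$. For independent $Y_\mu$ and $y'\ge y>0$,
$$Q\Big(\sum_\mu Y_\mu;y'\Big)\le C\,\frac{y'}{y}\Big[\sum_\mu\big(1-Q(Y_\mu;y)\big)\Big]^{-1/2}.\tag{4}$$

## 3 Two heads that generalize

A head returns the majority vote if its logit is nearly constant on the correct class and the other classes carry little total weight. We check this first for the head of [1], and then for a new one.

**Lemma 1 (exact vote).** *Suppose that, for some number $s_0$,*
$$P_{r^2}\big(|S-s_0|>\tfrac1{4M}\big)\le\pi,\qquad \mathbb E_0\,e^{S-s_0}\le e^{-g}.$$
*Then the output equals the majority vote on all $N$ neurons with probability at least $1-M\pi-2KMe^{-g}$.*

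*Proof.* Divide the field in (1) by $e^{s_0}$. Except with probability $M\pi$, every correct weight is within $1/(2M)$ of one. The correct class then contributes $\sum_a\eta^{1a}_i$ up to an error $1/2$. By Markov's inequality, the other classes have total weight below $1/2$ except with probability $2KMe^{-g}$. Since $M$ is odd, $|\sum_a\eta_i^{1a}|\ge1$. ∎

**Proposition 1 (Hebbian head).** *Let $S=\beta\sum_{i\le d}\sigma_i\eta_i$ with $\beta=1/(\sqrt d\ln d)$. If $\ln K\le r^2\sqrt d/(4\ln d)$, then $x\to0$ and $\delta\le d^{-\omega(1)}$.*

*Proof.* Take $s_0=\beta r^2d$ in Lemma 1. Hoeffding's inequality gives $\pi=2\exp(-\ln^2d/(32M^2))$. Since $\cosh\beta\le e^{\beta^2/2}$, we may take $g=\beta r^2d-\beta^2d/2\ge r^2\sqrt d/(2\ln d)$. Finally $x\le1/\ln d$. ∎

For the second head, put $\ell=\lceil\ln^4d\rceil$ and take $n=\lfloor d/\ell\rfloor$ disjoint blocks of $\ell$ neurons. Let $X_j(\sigma)$ be the sum of the entries of $\sigma$ in block $j$, divided by $\sqrt\ell$. The *veto head* is
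$$S(\sigma,\eta)=-w\sum_{j=1}^n\mathbf 1\{X_j(\sigma)\ge\theta\}\,\mathbf 1\{X_j(\eta)\le-\theta\},\qquad \theta=\sqrt{(1-r^2)\ln n},\quad w=\frac1{4M\ln d}.\tag{5}$$
It needs only $n\le d$ dimensions. We say that a block *fires* when its term is nonzero.

**Proposition 2 (veto head).** *If $\ln K\le d^{r^2}/\ln^7d$, the head (5) has $x\to0$ and $\delta\le d^{-\omega(1)}$.*

*Proof.* Blocks fire independently under both $P_{r^2}$ and $P_0$. Note that $\theta^3/\sqrt\ell\to0$.

Under $P_{r^2}$ the variables $(\sigma_i-\eta_i)/2$ are centred, bounded by one, and have variance $(1-r^2)/2$. If a block fires, their sum over the block is at least $\theta\sqrt\ell$. By Bernstein's inequality this has probability at most
$$\exp\Big(-\frac{\theta^2}{1-r^2+2\theta/(3\sqrt\ell)}\Big)\le\frac2n .$$
Hence $k=\lceil\ln d\rceil$ or more blocks fire with probability at most $2^k/k!=d^{-\omega(1)}$. This is the first hypothesis of Lemma 1, with $s_0=0$. Also $x^2\le\operatorname{Var}S_1\le2w^2$.

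Under $P_0$ the two indicators are independent. By the normal approximation to binomial tails, valid for $\theta=o(\ell^{1/6})$, a block fires with probability $\pi_0\ge c\,e^{-\theta^2}/\theta^2\ge c\,n^{r^2-1}/\ln d$. Therefore
$$\mathbb E_0e^S=\big[1-\pi_0(1-e^{-w})\big]^n\le e^{-n\pi_0w/2}\le\exp\big(-c\,d^{r^2}/\ln^6d\big),$$
and Lemma 1 applies. ∎

## 4 Low-rank analysis

We now show that a logit of rank $d$ cannot be flat on the correct class without giving comparable values to many unrelated keys. The argument has three steps. We first choose a basis in which neither embedding carries much information at unit resolution. We then cover both embeddings by few balls, which yields large sets of keys on which the logit hardly varies. Finally we use (2) to reach these sets from uncorrelated pairs.

In the next three lemmas, functions are defined on a cube of any dimension with its uniform measure. Matrices are real and $d\times d$.

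**Lemma 2 (matrix reverse hypercontractivity).** *Let $A$ take values in the positive definite matrices. Let $0<b<1$, $p=1-b^2$ and $D=\mathbb E[A^p]$. Then*
$$\operatorname{tr}\big[D\;\mathbb E\ln T_bA\big]\ \ge\ \frac1p\operatorname{tr}[D\ln D].\tag{6}$$

The proof is in Appendix A. For $d=1$, (6) is Borell's inequality $\exp\mathbb E\ln T_bA\ge\|A\|_p$ [11].

**Lemma 3 (balancing).** *Let $\Sigma$ and $\Gamma$ take values in the positive definite matrices, and let $b,p$ be as in Lemma 2. There is an invertible $X$ such that*
$$\mathbb E\operatorname{tr}(X\Sigma X^{\mathsf T})^p=\mathbb E\operatorname{tr}(X^{-\mathsf T}\Gamma X^{-1})^p\le d^{\,1-p/2}\big[\mathbb E\operatorname{tr}(T_b\Sigma\;T_b\Gamma)\big]^{p/2}.$$

*Proof.* The sum of the first two expressions tends to infinity as $\|X\|+\|X^{-1}\|\to\infty$, so it has a minimizer. The right side is invariant under the change of basis, so we may assume that the minimizer is the identity. Differentiating along $X=I+uH$, with $H$ symmetric, gives $2p\operatorname{tr}[H(\mathbb E\Sigma^p-\mathbb E\Gamma^p)]=0$. Thus $\mathbb E\Sigma^p=\mathbb E\Gamma^p=:D$.

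Put $\tau=\operatorname{tr}D$, $\Omega=D/\tau$ and $s=-\operatorname{tr}\Omega\ln\Omega\le\ln d$. For positive definite $A$ and $B$, the Golden–Thompson inequality and the Gibbs variational principle give
$$\ln\operatorname{tr}(AB)\ge\ln\operatorname{tr}e^{\ln A+\ln B}\ge\operatorname{tr}[\Omega(\ln A+\ln B)]+s .$$
Apply this to $T_b\Sigma$ and $T_b\Gamma$ and average. Jensen's inequality and two uses of (6) give
$$\ln\mathbb E\operatorname{tr}(T_b\Sigma\;T_b\Gamma)\ge\frac2p(\ln\tau-s)+s\ge\frac2p\ln\tau-\Big(\frac2p-1\Big)\ln d .\qquad∎$$

**Lemma 4 (covering).** *Let $Y=\varphi(\eta)+Z$, with $\eta$ uniform and $Z$ an independent standard Gaussian vector. Suppose $I(\eta;Y)\le\varepsilon L$ with $L\ge1$. Then there are at most $e^{2L}$ balls of radius $8\sqrt L$ whose union contains $\varphi(\eta)$ with probability at least $1-\varepsilon$.*

*Proof.* We first rederive the pairwise bound of [23]. Let $g_\eta$ be the density of $Y$ given $\eta$. Put $\bar g=\mathbb E_\eta g_\eta$ and $q=\mathbb E_\eta\sqrt{g_\eta}$. Then
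$$-I(\eta;Y)=\mathbb E\ln\frac{q}{\sqrt{g_\eta}}(Y)+\mathbb E\ln\frac{\bar g}{q\sqrt{g_\eta}}(Y).$$
By Jensen's inequality the second term is at most $\ln\int\bar g=0$, and the first is at most
$$\mathbb E_\eta\ln\int q\sqrt{g_\eta}=\mathbb E_\eta\ln\mathbb E_{\eta'}e^{-\|\varphi(\eta)-\varphi(\eta')\|^2/8}.$$
By Markov's inequality, the inner average is at least $e^{-L}$ for all but a fraction $\varepsilon$ of the $\eta$. For each such $\eta$, the ball of radius $4\sqrt L$ around $\varphi(\eta)$ has probability at least $e^{-L}-e^{-2L}\ge e^{-2L}$. Take a maximal disjoint family of these balls and double the radii. ∎

**Proposition 3 (unrelated keys with small entries).** *Let $f(\sigma,\eta)$ have rank at most $d$, with $\mathbb E_{r^2}f^2\le1$. Let $\mathcal B_0\subseteq\{\pm1\}^N$ and $L=d^\gamma\ln^3d$. For all $\sigma$ outside a set of measure $O(1/\ln d+|\mathcal B_0^c|)$,*
$$\big|\{\eta\in\mathcal B_0:\ |f(\sigma,\eta)|\le130L\}\big|\ \ge\ e^{-7L\ln d}.$$

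*Proof.* Write $f=\psi(\sigma)\cdot\varphi(\eta)$ and set
$$\varepsilon=\frac1{\ln d},\qquad t=\min\{r^2,\tfrac12\}-\varepsilon,\qquad\lambda_+=\frac{r^2-t}{1-t},\qquad\lambda_-=-\frac t{1-t}.$$
Freeze each neuron independently with probability $t$, and give $\sigma_i=\eta_i$ a common uniform value on each frozen neuron. Let $\Theta$ record the frozen set and these values. Drawing the free neurons from $P_{\lambda_+}$ produces the law $P_{r^2}$. Drawing them from $P_{\lambda_-}$ produces $P_0$. The law of $(\Theta,\sigma)$ is the same in both cases, and $1-|\lambda_-|\ge2\varepsilon$.

Except with probability $\varepsilon$, the frozen data satisfy $\mathbb E_{\lambda_+}[f^2\mid\Theta]\le1/\varepsilon$. Fix such a $\Theta$. Until the last paragraph, all measures refer to the cube of free neurons.

*Choice of basis.* Put $a=1-\varepsilon$, $b=\sqrt{\lambda_+}/a\in(0,1)$ and $p=1-b^2$. Since $1-\lambda_+=(1-r^2)/(1-t)$,
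$$p=2(1-\gamma)+O(\varepsilon).\tag{7}$$
Let $\Sigma=T_a(\varphi\varphi^{\mathsf T})+\kappa I$ and $\Gamma=T_a(\psi\psi^{\mathsf T})+\kappa I$. At $\kappa=0$ we have $\mathbb E\operatorname{tr}(T_b\Sigma\,T_b\Gamma)=\mathbb E_{\lambda_+}f^2$, because $(ab)^2=\lambda_+$. Choose $\kappa>0$ so small that this average is at most $2/\varepsilon$.

Apply the change of basis of Lemma 3 to $\Sigma$ and $\Gamma$, and replace $\varphi,\psi$ by $X\varphi,X^{-\mathsf T}\psi$. This preserves $f$ and the inequalities $\Sigma\succeq T_a(\varphi\varphi^{\mathsf T})$ and $\Gamma\succeq T_a(\psi\psi^{\mathsf T})$. By (7) and $d^\varepsilon=e$,
$$\tau:=\mathbb E\operatorname{tr}\Sigma^p=\mathbb E\operatorname{tr}\Gamma^p\le C\,d^\gamma\varepsilon^{-1/2}.$$

*Covering.* Let $(\zeta,\eta)\sim P_a$ and $Y=\varphi(\eta)+Z$. A Gaussian maximizes entropy at given covariance, and $\ln(1+y)\le y^p/p$ for $y\ge0$. Hence
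$$I(\eta;Y\mid\zeta)\le\tfrac12\mathbb E\ln\det(I+\Sigma)\le\frac{\tau}{2p}.$$
The chain rule and (3) give $(1-a^2)I(\eta;Y)\le I(\eta;Y\mid\zeta)$. Thus $I(\eta;Y)\le\tau/(2p\varepsilon)\le\varepsilon L$. The same holds for $\psi$.

Lemma 4 provides at most $e^{2L}$ centres $u$ for $\varphi$ and at most $e^{2L}$ centres $v$ for $\psi$. Moreover $\mathbb E\|\psi\|^{2p}\le\mathbb E(\operatorname{tr}\Gamma)^p\le\tau$, so $\|\psi\|\le d^C$ except with probability $\varepsilon$. At the cost of a further fraction $\varepsilon$ of the queries, we keep only the centres with $\|v\|\le d^C+8\sqrt L$.

For each pair $(u,v)$, split the set $\{\eta\in\mathcal B_0:\|\varphi(\eta)-u\|\le8\sqrt L\}$ into *cells* according to the integer part of $v\cdot\varphi(\eta)$. Each pair gives at most $16\|v\|\sqrt L+2$ cells, so there are at most $e^{5L}$ cells in all. Call a cell *heavy* if its measure is at least $e^{-6L}$. The remaining cells have total measure at most $e^{-L}$.

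Draw $(\sigma,\eta)\sim P_{\lambda_+}$. With probability at least $1-O(\varepsilon)-|\mathcal B_0^c|$, all of the following hold:

- $\psi(\sigma)$ and $\varphi(\eta)$ lie within $8\sqrt L$ of centres $v$ and $u$;
- $\eta$ belongs to a heavy cell $\mathcal B$ of the pair $(u,v)$;
- $|f(\sigma,\eta)|\le1/\varepsilon$.

In that case, for every $\eta'\in\mathcal B$,
$$|f(\sigma,\eta')-f(\sigma,\eta)|\le\|\psi(\sigma)-v\|\,\|\varphi(\eta')-\varphi(\eta)\|+|v\cdot(\varphi(\eta')-\varphi(\eta))|\le128L+1 .$$
So all but a fraction $O(\varepsilon)+|\mathcal B_0^c|$ of the queries have a heavy cell on which $|f(\sigma,\cdot)|\le130L$.

*Passage to uncorrelated pairs.* For a heavy cell $\mathcal B$, let $\mathcal A$ be the set of $\sigma$ with $P_{\lambda_-}(\eta\in\mathcal B\mid\sigma)<e^{-6L/\varepsilon}$. If $|\mathcal A|\ge e^{-6L}$, then (2) gives $P_{\lambda_-}(\mathcal A\times\mathcal B)\ge e^{-12L/(2\varepsilon)}$, which contradicts the definition of $\mathcal A$. The union of these sets $\mathcal A$ over all heavy cells therefore has measure at most $e^{-L}$.

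We now let $\Theta$ vary. The conditional measure of $\mathcal B_0^c$ averages to its measure in the full cube. So, with probability $1-O(\varepsilon+|\mathcal B_0^c|)$ over $(\Theta,\sigma)$,
$$P_{\lambda_-}\big(\eta\in\mathcal B_0,\ |f|\le130L\ \big|\ \Theta,\sigma\big)\ge e^{-6L/\varepsilon}.$$
By Markov's inequality, for all but a fraction $O(\varepsilon+|\mathcal B_0^c|)$ of the $\sigma$, this holds with conditional probability at least $1/2$ over $\Theta$. Averaging over $\Theta$ given $\sigma$ makes $\eta$ uniform, which proves the claim. ∎

## 5 Capacity of an arbitrary head

It remains to translate Proposition 3 into a statement about the output (1). Once $K$ is large, the keys that it provides make the crosstalk dominate the correct class.

**Lemma 5 (crosstalk).** *Suppose that $G\ge\ln d$ and a function $s_0(\sigma)$ satisfy:*

*(a) $P_{r^2}(S>s_0(\sigma)+G)=o(1)$;*

*(b) $|\{\eta:S(\sigma,\eta)\ge s_0(\sigma)-G\}|\ge e^{-G}$ for all but a fraction $o(1)$ of the $\sigma$.*

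*If $\ln K\ge6G$, then $m^{(1)}\le r+o(1)$.*

*Proof.* Fix a neuron $i$ and a query satisfying (b). Then $R_i=\sum_{\mu>1}Y_\mu$ is a sum of independent class contributions. For some sign $\epsilon$, the first example of class $\mu$ has logit at least $s_0-G$ and $i$-th entry $\epsilon$ with probability at least $e^{-G}/2$. Given that example, the others all share its $i$-th entry with probability
$$\Big(\frac{1+r}2\Big)^M+\Big(\frac{1-r}2\Big)^M\ge2^{1-M}.$$
So $\epsilon Y_\mu\ge e^{s_0-G}$ with probability at least $2^{-M}e^{-G}$. On the other hand, all $M$ entries equal $-\epsilon$ with probability at least $2^{-M}$, and then $\epsilon Y_\mu<0$. It follows that $1-Q(Y_\mu;e^{s_0-G})\ge2^{-M}e^{-G}$. By (4),
$$\mathbb P\big(|R_i|\le Me^{s_0+G}\mid\sigma\big)\le C\,e^{5G/2}(K-1)^{-1/2}=o(1).$$
Together with (a), this gives $\sigma_i^{(1)}=\operatorname{sign}R_i$ with probability $1-o(1)$. Given $\sigma$, the crosstalk is independent of $\xi^1$, and $\mathbb E[\xi^1_i\mid\sigma]=r\sigma_i$. Hence $\mathbb E[\xi^1_i\operatorname{sign}R_i]\le r$. ∎

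We also need to centre the logits by a function of the query alone. Given $\sigma$, the pairs $(\eta_i^{11},\eta_i^{12})$ are independent over $i$. They have equal marginals and correlation coefficient $(r^2-r^4)/(1-r^4)\le1/2$. For a function $g$, write $g_a=g(\sigma,\eta^{1a})$. Expansion in the orthonormal product basis gives $\operatorname{Cov}(g_1,g_2\mid\sigma)\le\frac12\operatorname{Var}(g_1\mid\sigma)$, that is,
$$\operatorname{Var}(g_1\mid\sigma)\le\mathbb E[(g_1-g_2)^2\mid\sigma].\tag{8}$$

**Proposition 4 (bound in terms of the spread).** *For every head of dimension $d$ and spread $x$, if $\ln K\ge C(1+x)\,d^\gamma\ln^4d$, then $m^{(1)}\le r+o(1)$.*

*Proof.* Let $s_0(\sigma)=\mathbb E[S_1\mid\sigma]$. By (8), $\mathbb E_{r^2}(S-s_0)^2\le2x^2$. Apply Proposition 3 to $f=(S-s_0)/(2+2x)$, which has rank at most $d+1$, with $\mathcal B_0$ the whole cube. This gives hypothesis (b) of Lemma 5 with $G$ a constant multiple of $(1+x)d^\gamma\ln^4d$. Chebyshev's inequality gives (a). ∎

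To dispense with the spread, we show that an accurate head must weigh the examples comparably.

**Lemma 6 (accuracy forces pooling).** *Every head has $\delta\ge0$. Moreover, with $B=2\ln(2M)$,*
$$\mathbb P(|S_1-S_2|>B)\le C(\delta+e^{-cN})^{1/M}.$$

*Proof.* Let $V_i=\sigma_i+\sum_a\eta_i^{1a}$. The mean of $\xi_i^1$ given the query and all labelled keys is $\tanh(V_i\operatorname{artanh}r)$. The majority vote equals $\operatorname{sign}V_i$ whenever $V_i\neq0$. Therefore
$$\delta=\frac1N\sum_i\mathbb E\Big[|\tanh(V_i\operatorname{artanh}r)|\,\big(1-\sigma_i^{(1)}\operatorname{sign}V_i\big)\Big].$$
Call a value *wrong* at $i$ if $V_i\ne0$ and the value differs from $\operatorname{sign}V_i$. Then $\delta\ge0$, and the expected fraction of neurons with a wrong output is at most $\delta/r$.

Condition on the data $\mathcal G$ formed by $\xi^1$, $\sigma$ and the keys of the other classes. The $R_i$ are now fixed and the $S_a$ are i.i.d. Rescale the field so that $e^{S_1}$ has median one. Put
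$$\pi_-=\mathbb P\big(e^{S_1}<\tfrac1{2M}\mid\mathcal G\big),\qquad\pi_+=\mathbb P(e^{S_1}>2M\mid\mathcal G).$$
Both are at most $1/2$.

For $y\in\{1/2,M\}$, let $J_y$ be the larger of the sets $\{i:|R_i|>y\}$ and $\{i:|R_i|\le y\}$. Attach to it a *rule*: $\operatorname{sign}R_i$ in the first case, and $\eta_i^{11}$ in the second. Let $\mathcal E_y$ be the event that the output follows this rule on all of $J_y$.

The first rule is wrong at $i$ if the examples are unanimous against it. The second is wrong if $\eta_i^{11}=-\sigma_i$ and the other examples agree with $\sigma_i$. Given $\mathcal G$, either rule is thus wrong at each neuron independently, with probability at least $q_0=((1-r)/2)^M$. By Hoeffding's inequality it is wrong on at least $q_0N/4$ neurons of $J_y$, except with probability $e^{-cN}$. Hence
$$\mathbb P(\mathcal E_y)\le\frac{4\delta}{rq_0}+e^{-cN}.$$

Take $y=1/2$. In the first case, $\mathcal E_y$ occurs if all $M$ weights are below $1/(2M)$. In the second, it occurs if the first weight is at least one and the others are below $1/(2M)$. In both cases $\mathbb P(\mathcal E_{1/2}\mid\mathcal G)\ge\pi_-^M$.

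Take $y=M$. In the first case, $\mathcal E_y$ occurs if all weights are at most one. In the second, it occurs if the first weight exceeds $2M$ and the others are at most one. In both cases $\mathbb P(\mathcal E_M\mid\mathcal G)\ge\pi_+^M$.

Finally, $\mathbb P(|S_1-S_2|>B)\le2\,\mathbb E(\pi_-+\pi_+)$ and $\mathbb E\pi_\pm\le(\mathbb E\pi_\pm^M)^{1/M}$. ∎

**Lemma 7 (rare large entries).** *There is $C_1=C_1(r)$ with the following property. If $f$ has rank at most $d$ and $P_{r^2}(|f|>1)\le d^{-C_1}$, then there are sets $\mathcal A_0,\mathcal B_0$ with*
$$|\mathcal A_0^c|+|\mathcal B_0^c|\le1/d,\qquad\mathbb E_{r^2}[f^2\mathbf 1_{\mathcal A_0\times\mathcal B_0}]\le2.$$

The proof is in Appendix B.

**Proposition 5 (bound for reliable retrieval).** *Let $C_0=M(C_1+2)$. If a head of dimension $d\le N$ has $\delta\le d^{-C_0}$, then $\ln K\le C\,d^\gamma\ln^4d$.*

*Proof.* By Lemma 6, $\varepsilon_0:=\mathbb P(|S_1-S_2|>B)\le d^{-C_1-1}$. Let $s_0(\sigma)$ be a median of $S_1$ given $\sigma$. For $k\ge0$ put
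$$\pi_k=\mathbb P(S_1-s_0>4kB),\qquad g=\min\{(S-s_0-4kB)_+,\,4B\}.$$
Given $\sigma$, the variable $g_1$ vanishes with probability at least $1/2$, so its variance is at least half its second moment. The difference $g_1-g_2$ is nonzero with probability at most $2\pi_k$. It is bounded by $4B$, and exceeds $B$ in absolute value with probability at most $\varepsilon_0$. Hence (8) gives
$$8B^2\pi_{k+1}\le\tfrac12\mathbb Eg_1^2\le16B^2\varepsilon_0+2B^2\pi_k .$$
By induction, $\pi_k\le3\varepsilon_0+4^{-k}$. The lower tail is treated in the same way. For $\Lambda$ a large enough multiple of $\ln d$, we obtain
$$P_{r^2}(|S-s_0|>\Lambda)\le(d+1)^{-C_1}.$$

Apply Lemma 7 to $(S-s_0)/\Lambda$, which has rank at most $d+1$. The function
$$f=\mathbf 1_{\mathcal A_0}(\sigma)\,\mathbf 1_{\mathcal B_0}(\eta)\,\frac{S-s_0}{2\Lambda}$$
also has rank at most $d+1$, and $\mathbb E_{r^2}f^2\le1$. Proposition 3, read for $\sigma\in\mathcal A_0$, gives hypothesis (b) of Lemma 5 with $G$ a constant multiple of $d^\gamma\ln^4d$. Hypothesis (a) holds because $G\ge\Lambda$. If $\ln K\ge6G$, we get $\delta\ge m_M-r-o(1)$, a contradiction. ∎

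**Corollary 1 (the capacity exponent).** *Let $K_*$ be the largest $K$ for which some head of dimension $d\le N$ meets a chosen one of these two criteria:*

*(i) reliable retrieval: $\delta\le d^{-C'}$, for a fixed $C'\ge C_0$;*

*(ii) generalization at bounded spread: $x\le x_0$ and $m^{(1)}\ge m_0$, for fixed $x_0>0$ and $r<m_0<m_M$.*

*In either case, for large $d$,*
$$c\,\frac{d^\gamma}{\ln^7d}\ \le\ \ln K_*\ \le\ C\,d^\gamma\ln^4d,\qquad\gamma=\max\{1/2,r^2\}.$$
*In case (ii), $C$ also depends on $x_0$.*

*Proof.* The heads of Propositions 1 and 2 meet both criteria. Use the first for $r^2\le1/2$ and the second otherwise. The upper bounds are Proposition 5 for (i) and Proposition 4 for (ii). ∎

The two terms in $\gamma$ correspond to two ways of keeping the correct logits equal. The Hebbian head adds $d$ small terms whose fluctuations cancel, which leaves a ratio $\sqrt d$ between signal and spread. In the veto head, almost no term is active on a correct key. A block that fires with probability $1/d$ on correct keys fires with probability about $d^{r^2-1}$ on unrelated ones, so an unrelated key collects about $d^{r^2}$ penalties. The corollary says that no other embedding beats the better of these two exponents.

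**Remark 1 (origin of the threshold).** The proof of Proposition 3 freezes as many neurons as possible. It cannot freeze more than a fraction $r^2$ while keeping $\lambda_+$ nonnegative. It cannot freeze more than half, since the free neurons must be able to cancel the correlation of the frozen ones. The two constraints exchange roles at $r^2=1/2$.

**Remark 2 (scope).** The upper bounds do not cover a head that has both a polynomially large spread and a deficit above $d^{-C_0}$. Proposition 4 does not use the parity of $M$ and holds for every fixed $M\ge2$. The logarithmic factors are not optimized, and we claim no advantage for the veto head at the sizes simulated in [1].

## 6 Conclusions and outlook

We have found the exponent that governs how many archetypes one softmax head can learn from noisy examples, under the two criteria of Corollary 1 and for embeddings independent of the dataset.

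**For Hopfield networks.** $(i)$ For $r\le1/\sqrt2$, the exponent $1/2$ found in [1] is optimal among all logits of rank $N$. This range contains the three qualities used in the temperature scan of [1]. $(ii)$ For $r>1/\sqrt2$, a head with fewer than $N$ threshold features returns the exact majority vote with high probability for $\exp(N^{r^2-o(1)})$ classes.

**For attention layers.** $(i)$ Averaging is more expensive than lookup. A dimension of order $\ln K$ suffices to find one stored key [2], whereas reliable averaging over a class needs dimension at least $(\ln K)^{\min\{2,\,1/r^2\}-o(1)}$. $(ii)$ This cost is independent of the depth and width of the networks that compute the two embeddings.

Two questions remain. The first is whether the exponent $\gamma$ persists at constant accuracy with no bound on the spread. Our route would then require large rectangles in matrices that are small on most entries and arbitrary on the rest, a problem close to those of [14,15]. The second is the exact power of the logarithm, in particular at $r^2=1/2$.

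## Appendix A: Proof of Lemma 2

For a positive semidefinite function $W$ on the cube, write
$$\operatorname{Ent}W=\mathbb E\operatorname{tr}W\ln W-\operatorname{tr}(\mathbb EW)\ln(\mathbb EW).$$
Let $z^i$ be the point $z$ with coordinate $i$ flipped, and let $\nabla_iW(z)=W(z^i)-W(z)$. We use three published results.

- *Subadditivity* [24, Theorem 1.5]. $\operatorname{Ent}W\le\sum_i\mathbb E\operatorname{Ent}_iW$, where $\operatorname{Ent}_i$ is taken in coordinate $i$ alone.
- *Lieb's three-matrix inequality* [25]. For positive definite $W,A,A'$,
$$\operatorname{tr}e^{\ln W-\ln A+\ln A'}\le\int_0^\infty\operatorname{tr}\big[W(A+t)^{-1}A'(A+t)^{-1}\big]\,dt .$$
- *Stahl's theorem* [26]. For symmetric $H$ and $\Delta$, there is a compactly supported positive measure $\nu$ on $\mathbb R$ with $\operatorname{tr}e^{H+y\Delta}=\int e^{yv}d\nu(v)$ for all real $y$. The usual statement has $\Delta$ semidefinite; adding a multiple of the identity gives this form.

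**A modified log-Sobolev inequality.** We first show that, for positive definite $W$,
$$\operatorname{Ent}W\le\frac18\sum_i\mathbb E\operatorname{tr}[\nabla_iW\,\nabla_i\ln W].\tag{9}$$
By subadditivity it suffices to treat one coordinate. Write the two values as $\bar W\pm U$. For $y\in[-1,1]$ let $g(y)=\operatorname{tr}(\bar W+yU)\ln(\bar W+yU)$. The left side of (9) is $\frac12\int_{-1}^1(1-|y|)g''(y)\,dy$, and the right side is $\frac14\int_{-1}^1g''(y)\,dy$. Moreover
$$g''(y)=\int_0^\infty\sum_j\Big(\frac{u_j(t)}{1+yu_j(t)}\Big)^2dt,$$
where the $u_j(t)\in(-1,1)$ are the eigenvalues of $(\bar W+t)^{-1/2}U(\bar W+t)^{-1/2}$. Thus $g''$ is convex, and $k(y)=g''(y)+g''(-y)$ is nondecreasing on $[0,1]$. Chebyshev's integral inequality gives $\int_0^1(1-y)k\le\frac12\int_0^1k$, which is (9).

**A monotone quantity.** For $0\le u<\ln(1/b)$, put $A_u=T_{e^{-u}}A$ and $q=q(u)=1-b^2e^{2u}$. Then $q$ decreases from $p$ to $0$, and $q'=-2(1-q)$. Define
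$$\Phi(u)=\max_{W\succeq0,\ \mathbb EW=D}F(W,u),\qquad F(W,u)=\mathbb E\operatorname{tr}[W\ln A_u]-\frac1q\operatorname{Ent}W.$$
The feasible set is compact, so $\Phi$ is continuous. The choice $W=A^p$ gives
$$\Phi(0)\ge\frac1p\operatorname{tr}[D\ln D].$$

As $q\to0$, comparison with the constant function $D$ shows that maximizers have $\operatorname{Ent}W=O(q)$. By strict convexity they converge to that constant function. Hence
$$\limsup_{u\uparrow\ln(1/b)}\Phi(u)\le\operatorname{tr}[D\,\mathbb E\ln T_bA].$$
It therefore suffices to prove that $\Phi$ is nondecreasing. For this it is enough that $\partial_uF(W,u)\ge0$ at a maximizer $W$, since this derivative bounds the lower right derivative of $\Phi$ from below.

A maximizer is positive definite at every point. Otherwise, mixing it with the constant function $D$ would decrease $\operatorname{Ent}W$ with infinite slope. The Lagrange condition then says that $\ln W(z)-q\ln A_u(z)$ does not depend on $z$. For fixed $z$ and $i$, put
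$$\Delta=\nabla_i\ln A_u(z),\qquad\mathcal Z(y)=\operatorname{tr}e^{\ln W(z)+y\Delta}.$$
Since $\nabla_i\ln W=q\Delta$, the corresponding function at $z^i$ is $\mathcal Z(q-y)$. Also
$$\mathcal Z'(q)-\mathcal Z'(0)=\frac1q\operatorname{tr}[\nabla_iW\,\nabla_i\ln W].\tag{10}$$

We have $\partial_uA_u=\frac12\sum_i\nabla_iA_u$ and
$$\partial_u\ln A_u=\int_0^\infty(A_u+t)^{-1}(\partial_uA_u)(A_u+t)^{-1}dt.$$
Lieb's inequality, followed by averaging the terms at $z$ and $z^i$, gives
$$\mathbb E\operatorname{tr}[W\partial_u\ln A_u]\ge\frac12\sum_i\mathbb E[\mathcal Z(1)-\mathcal Z(0)]=\frac14\sum_i\mathbb E[\mathcal Z(1)+\mathcal Z(q-1)-\mathcal Z(0)-\mathcal Z(q)].$$

For real $v$ and $0<q<1$,
$$e^v+e^{(q-1)v}-1-e^{qv}=4e^{qv/2}\sinh\frac v2\,\sinh\frac{(1-q)v}2\ \ge\ \frac{1-q}q\,v\,(e^{qv}-1).$$
This follows from $|\sinh(v/2)|\ge|\sinh(qv/2)|/q$ and $|\sinh y|\ge|y|$. Integrating against Stahl's measure gives
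$$\mathcal Z(1)+\mathcal Z(q-1)-\mathcal Z(0)-\mathcal Z(q)\ge\frac{1-q}q\big[\mathcal Z'(q)-\mathcal Z'(0)\big].$$
By (10) and (9),
$$\mathbb E\operatorname{tr}[W\partial_u\ln A_u]\ge\frac{1-q}{4q^2}\sum_i\mathbb E\operatorname{tr}[\nabla_iW\,\nabla_i\ln W]\ge\frac{2(1-q)}{q^2}\operatorname{Ent}W .$$
Since $\partial_u(1/q)=2(1-q)/q^2$, this says that $\partial_uF(W,u)\ge0$. ∎

## Appendix B: Proof of Lemma 7

Write $f=\psi(\sigma)\cdot\varphi(\eta)$. We first show the following. For any product measure $\mu\otimes\nu$, any $\Lambda>0$ and any integer $n\ge1$, there are sets $\mathcal A,\mathcal B$ with
$$|f|\le d^2\Lambda\ \text{ on }\mathcal A\times\mathcal B,\qquad\mu(\mathcal A^c)+\nu(\mathcal B^c)\le\frac{2d}n+n^2(\mu\otimes\nu)(|f|>\Lambda).\tag{11}$$

Sample $n$ rows from $\mu$ and $n$ columns from $\nu$, independently. Let $\mathcal A$ be the set of $\sigma$ for which $\psi(\sigma)$ is a linear combination of the sampled row vectors, with coefficients of $\ell_1$ norm at most $d$. Define $\mathcal B$ likewise.

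Among any $n+1$ vectors in $\mathbb R^d$, choose a basis of their span with maximal volume. By Cramer's rule, every other vector has coefficients in $[-1,1]$ in this basis. Exchangeability then shows that $\mathbb E\mu(\mathcal A^c)$ and $\mathbb E\nu(\mathcal B^c)$ are at most $d/(n+1)$.

If all $n^2$ sampled entries are bounded by $\Lambda$, then $|f|\le d^2\Lambda$ on $\mathcal A\times\mathcal B$. Otherwise replace $\mathcal A$ by the empty set. The second bound in (11) now holds in expectation, and hence for some sample.

Next suppose $P_\lambda(|f|>\Lambda)\le y$, with $0<y\le1$ and $0<\lambda<1$. Put $\lambda'=\max\{0,2\lambda-1\}$. Freeze each neuron with probability $\lambda$, as in Proposition 3. Given the frozen data, $P_\lambda$ is a product measure. The law $P_{\lambda'}$ is obtained by coupling the same two marginals with correlation $(\lambda'-\lambda)/(1-\lambda)\in[-1,0]$ on the free neurons. Apply (11) conditionally with $n=\lceil y^{-1/3}\rceil$ and average. This gives
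$$P_{\lambda'}(|f|>d^2\Lambda)\le6d\,y^{1/3}.$$

Start from $\lambda=r^2$, $\Lambda=1$ and $y=d^{-C_1}$. After $k=\lceil\log_2(1/(1-r^2))\rceil$ steps we reach $\lambda=0$. One more application of (11), to $P_0$, gives sets with
$$|f|\le d^{2k+2}\ \text{ on }\mathcal A_0\times\mathcal B_0,\qquad|\mathcal A_0^c|+|\mathcal B_0^c|\le(6d)^{3/2}d^{-C_1/3^{k+1}}.$$
Take $C_1=3^{k+2}$. For large $d$, the last bound and all intermediate values of $y$ are at most $1/d$. Finally $C_1\ge4k+4$, so
$$\mathbb E_{r^2}[f^2\mathbf 1_{\mathcal A_0\times\mathcal B_0}]\le1+d^{4k+4-C_1}\le2.\qquad∎$$
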